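\documentclass[11pt]{article}
\usepackage{times,amsmath,amsfonts,amsthm,amssymb,enumerate}
\newcommand{\E}{\mathrm{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\begin{document}
\title{\textbf{M-estimates and a Bootstrap for Long Autoregressions with Multiple Unit Roots and Infinite Variance Innovations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An autoregression of order $p=n^{\kappa+o(1)}$ is fitted by M-estimation to $n$ observations of a linear process integrated of order $d\ge0$. The innovations are i.i.d., centered and attracted to a stable law with index $1<\alpha<2$. The score is bounded, monotone, smooth and centered. We take $0<\kappa<1/\alpha$ and assume sufficiently fast polynomial decay of the autoregressive coefficients. We prove that the problem splits into one-dimensional problems with conditionally i.i.d.\ limits, and that all $p$ coefficient errors are at most $n^{-1/\alpha+o(1)}$. Least squares can be worse by a factor of about $p^{1/\alpha}$. The normalized unit root estimates acquire a random bias proportional to $p/\sqrt n$. Under an explicit asymmetry condition, their Wald statistic has its usual $\chi^2_d$ limit if and only if $p=o(\sqrt n)$. A bootstrap that solves one scalar equation per replicate gives valid intervals for each fixed coefficient over the whole range of $p$, and restores the $\chi_d^2$ limit when $p=O(\sqrt n)$. It needs no subsample size, tail index or norming constant.
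\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_n$ be observations from the model
\begin{align}\label{model}
\phi(B)X_t=\epsilon_t,
\end{align}
in which $B$ is the backward operator, $X_t=0$ for $t\le0$, and
\begin{align}\label{poly}
\phi(z)=1-\sum_{j\ge1}\phi_jz^j=(1-z)^d\pi(z).
\end{align}
Here $d\ge0$ is an integer, and $\pi(z)=\sum_{j\ge0}\pi_jz^j$ has $\pi_0=1$ and no zero in $|z|\le1$. Causal and invertible ARIMA processes are of this form. The innovations are independent and identically distributed (i.i.d.), and
\begin{align}\label{tail}
P(|\epsilon_1|>x)=x^{-\alpha}L(x),\qquad \lim_{x\to\infty}\frac{P(\epsilon_1>x)}{P(|\epsilon_1|>x)}=q\in[0,1],
\end{align}
with $L$ slowly varying. Choose $a_n$ with $nP(|\epsilon_1|>a_n)\to1$, so that $a_n=n^{1/\alpha+o(1)}$. Since $\pi$ is unknown, one fits an autoregression whose order $p=p_n$ increases with $n$. Given a convex loss $\rho$ with derivative $\psi$, an M-estimate $(\hat\phi_1,\dots,\hat\phi_p)$ is any minimizer of
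\begin{align}\label{obj}
\sum_{t=p+1}^n\rho(X_t-\beta_1X_{t-1}-\dots-\beta_pX_{t-p}).
\end{align}

The theory for a fixed, correctly specified order is well developed. Davis, Knight, and Liu (1992) obtain the rate $a_n$ and a non-Gaussian limit for stationary models. Knight (1989) obtains the rate $n^{1/2}a_n$ and a mixed normal limit for a random walk, and Samarakoon and Knight (2009) construct the corresponding unit root tests. Sohrabi and Zarepour (2015) treat repeated and complex unit roots. Davis and Wu (1997) and Moreno and Romo (2012) study the bootstrap for these estimates. Our starting point is Sohrabi and Zarepour (2016), who consider resamples of size $m=o(n)$ for $\phi(z)=(1-z)^2$, and stay with order two because the limit law for a general order is so complicated.

Autoregressions of increasing order go back to Berk (1974) and, for unit roots, to Said and Dickey (1984); see also Chang and Park (2002). The closest results under infinite variance are those of Cavaliere, Georgiev, and Taylor (2016, 2018), which concern least squares (LS). We know of no corresponding limit theory for M-estimates. The difficulty is that each coefficient is essentially determined by the few observations that follow the largest innovations. The objective function is therefore not asymptotically quadratic, and the number of non-quadratic directions tends to infinity.

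We develop such a theory for $1<\alpha<2$, a smooth bounded score, and $p=n^{\kappa+o(1)}$ with $\kappa<1/\alpha$. The centering and decay conditions are stated as A1--A4 below. The admissible range always extends beyond $p=\sqrt n$. There are three results.
\begin{enumerate}[(i)]
\item A large order makes the limit simpler. After a triangular change of coordinates, the estimation errors solve separate scalar problems, and their limits are conditionally i.i.d.\ with a law free of $\phi$. The largest of the $p$ errors is within a factor $n^{o(1)}$ of $1/a_n$ (Theorem \ref{T1}). This bound fails for LS, and it fails for M-estimates when $\alpha<1$ (Proposition \ref{P1}).
\item The lag coefficients act as incidental parameters for the unit root estimates. If $0<q<1$ and $\E\psi((\epsilon_1+\epsilon_2)/2)\ne0$, the robust Wald statistic is asymptotically $\chi^2_d$ exactly when $p=o(\sqrt n)$ (Theorem \ref{T2}).
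\item Bootstrapping one scalar problem gives valid intervals for each fixed coefficient, and removes the unit root bias when $p=O(\sqrt n)$ (Theorem \ref{T3}).
\end{enumerate}
The bias in (ii) is related to the effect found by Neyman and Scott (1948), and to the bias of robust regression with many parameters (Huber, 1973; Mammen, 1989). Subtracting an estimate of such a bias is familiar from panel data (Hahn and Newey, 2004). We do not treat $\alpha=1$, $\alpha=2$, $\kappa\ge1/\alpha$, or unit roots other than one.

Section 2 contains the assumptions and the limit theory. Section 3 describes the bootstrap and proves its validity.

\section{Asymptotic Theory for M-Estimates in Long Autoregressions with Infinite Variance Innovations}
The following conditions are in force unless stated otherwise.
\begin{assumption}(A1)
The innovations are i.i.d., satisfy \eqref{tail} with $1<\alpha<2$, and have mean zero.
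\end{assumption}
\begin{assumption}(A2)
The loss $\rho$ is convex and twice differentiable, $\psi=\rho'$ is bounded, and $\psi'$ is Lipschitz. Also $\E\psi(\epsilon_1)=0$ and $\gamma=\E\psi'(\epsilon_1)>0$.
\end{assumption}
\begin{assumption}(A3)
The function $\pi$ has no zero in $|z|\le1$, and $\sum_jj^r|\pi_j|<\infty$ for some $r>\alpha/(2\alpha-2)$.
\end{assumption}
\begin{assumption}(A4)
$\log p/\log n\to\kappa$, where $1/(\alpha r)<\kappa<1/\alpha$.
\end{assumption}
Since $\alpha/(2\alpha-2)>2/\alpha>1$, the interval in A4 contains $1/2$. For an ARIMA process every $r$ is allowed, and A4 reduces to $0<\kappa<1/\alpha$. Conditions A1 and A2 imply that $\psi'$ is bounded, $\sigma^2=\E\psi^2(\epsilon_1)>0$ and $\psi(-\infty)<0<\psi(\infty)$. By the weighted form of Wiener's lemma, the coefficients of $\omega(z)=1/\pi(z)$ satisfy $\sum_j j^r|\omega_j|<\infty$. We shall use
\[
Q(e,y)=\psi(e-y)-\psi(e)+\psi'(e)y,\qquad \chi(e,y)=\psi(e-y)-\psi(e)+\gamma y.
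\]
Note that $Q(e,0)=0$, $\chi(e,y)=Q(e,y)-(\psi'(e)-\gamma)y$, and
\begin{align}\label{Q}
|Q(e,y)-Q(e,y')|\le C|y-y'|(|y|+|y'|).
\end{align}

We first describe the limits. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process. Let $\delta_i$ be i.i.d.\ signs with $P(\delta_i=1)=q$, let $U_i$ be i.i.d.\ uniform on $[0,1]$, let $\epsilon_{ij}$ be i.i.d.\ copies of $\epsilon_1$, and let $Z\sim N(0,I_d)$. These families are independent. Put $J_i=\delta_i\Gamma_i^{-1/\alpha}$ and $\mathcal S=\sigma(J_i,U_i:i\ge1)$. Let $S(\cdot)$ be the mean zero stable process with jumps $J_i$ at times $U_i$. Define $G=(G_1,\dots,G_d)^T$, $\Omega$ and $D=(D_1,\dots,D_d)^T$ by
\begin{gather*}
G_1=S,\qquad G_{i+1}(t)=\int_0^tG_i(s)\,ds,\qquad \Omega=\int_0^1GG^Tdt,\\
D_1=\tfrac12\Big(S(1)^2+\sum_iJ_i^2\Big),\qquad D_{i+1}=S(1)G_{i+1}(1)-\int_0^1SG_i\,dt.
\end{gather*}
When $d=0$, all $d$-dimensional objects are omitted. The matrix $\Omega$ is a.s.\ positive definite. Indeed, a vanishing linear combination of the $G_i$ cannot involve $G_1$, which has jumps, and we may differentiate and repeat the argument.

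Let $u_j$ be the root in $y$ of
\begin{align}\label{lim}
\sum_{i\ge1}J_i\psi(\epsilon_{ij}-yJ_i)=0,
\end{align}
and put
\begin{align}\label{zeta}
\zeta_j=-\gamma u_jD+\sum_{i\ge1}G(U_i)\chi(\epsilon_{ij},u_jJ_i).
\end{align}
Both series converge because $\sum J_i^2<\infty$. The left side of \eqref{lim} has derivative $-\sum J_i^2\psi'(\epsilon_{ij}-yJ_i)<0$. It tends to $\mp\infty$ as $y\to\pm\infty$, because $\sum|J_i|=\infty$. Thus $u_j$ is well defined. It is the limit of Davis et al.\ (1992) for an AR(1) model with coefficient zero. Given $\mathcal S$, the pairs $(u_j,\zeta_j)$ are i.i.d.

For the sample versions, put $\xi_s=\epsilon_s/a_n$ for $1\le s\le n$ and $\xi_s=0$ otherwise. Sums over $t$ run over $p<t\le n$ unless indicated, and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are sequence norms. Set
\begin{gather*}
G_{t,1}=S_t=\sum_{s\le t}\xi_s,\qquad G_{t,i+1}=\frac1n\sum_{s\le t}G_{s,i},\qquad \mathbf G_t=(G_{t,1},\dots,G_{t,d})^T,\\
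w_t=n^{-1/2}\mathbf G_{t-1},\qquad \Omega_n=\sum_tw_tw_t^T,\qquad Z_n=\sum_tw_t\psi(\epsilon_t).
\end{gather*}
Let $\mathbf D_n$ have first coordinate $(S_n^2+\|\xi\|_2^2)/2$ and $(i+1)$th coordinate $S_nG_{n,i+1}-n^{-1}\sum_{s\le n}S_sG_{s,i}$. The point process with points $(s/n,\xi_s)$ converges weakly to the one with points $(U_i,J_i)$, jointly with $S_{[n\cdot]}\overset d\to S$ in $D[0,1]$; see Resnick (2007). We have
\begin{align}\label{basic}
\|\xi\|_2+\max_{t\le n}|\mathbf G_t|+\|\Omega_n^{-1}\|=O_P(1),\qquad \|\xi\|_1=O_P(n/a_n).
\end{align}

Write $k=p-d$. By A4 we can fix $\eta>0$ such that, for large $n$,
\begin{align}\label{eta}
p/a_n+a_n/n+n/a_n^2+a_nk^{-r}\le n^{-2\eta}.
\end{align}
The notation $Y_n\prec y_n$, or $Y_n=O_\prec(y_n)$, means that $n^{-\nu}Y_n/y_n\to0$ in probability for every $\nu>0$. When further indices or parameters occur, this is required of the supremum over them. The letters $c,C$ denote positive constants that may change.

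If $y_t$ is predictable and $\Delta_t$ is a martingale difference with $|\Delta_t|\le C$, the exponential supermartingale in Azuma's inequality gives
\begin{align}\label{az}
P\Big(\Big|\sum y_t\Delta_t\Big|\ge x,\ \sum y_t^2\le V\Big)\le2\exp\{-x^2/(2C^2V)\}.
\end{align}
Apply this to dyadic values of $V$. For any polynomial number of such sums, with probability tending to one, all those with $\sum y_t^2\le n$ satisfy
\begin{align}\label{az2}
\Big|\sum y_t\Delta_t\Big|\le(\log n)\Big(\sum y_t^2+n^{-4}\Big)^{1/2}.
\end{align}

The interaction between two lags has heavy tails, so a union bound over lags would lose too much. Instead we dominate the interactions at all lags by four random variables that involve only differences of lags.

\begin{lemma}\label{L1}
\begin{enumerate}[(i)]
\item Let $i,i'$ range over the nonzero integers in $[-3p,3p]$ and $\mathcal I$ over intervals of integers. Each of
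\begin{align*}
M_1&=\sum_i\max_{\mathcal I}\Big|\sum_{s\in\mathcal I}\xi_s\xi_{s+i}\Big|,&
M_2&=\sum_i\Big(\sum_s\xi_s^2\xi_{s+i}^2\Big)^{1/2},\\
M_3&=\sum_i\sum_s\xi_s^2|\xi_{s+i}|,&
M_4&=\sum_{i\ne i'}\max_{\mathcal I}\Big|\sum_{s\in\mathcal I}|\xi_s|\xi_{s+i}\xi_{s+i'}\Big|
\end{align*}
is $O_\prec(p/a_n)$.
\item Uniformly in $1\le l\le3p$ and $0\le t_0\le2p$,
\[
\sum_{t_0<t\le n}\xi_{t-l}\mathbf G_{t-1}=\mathbf D_n+o_P(1)=O_P(1).
\]
\item Uniformly in $1\le l\le2k$, with $l'$ in the same range,
\[
\sum_t\xi_{t-l}\psi(\epsilon_t)\prec1,\qquad V_l:=\sum_t\xi_{t-l}\mathbf G_{t-1}\psi'(\epsilon_t)\prec1,
\]
\[
\sum_{l'\ne l}\Big|\sum_t\xi_{t-l}\xi_{t-l'}\psi'(\epsilon_t)\Big|\prec p/a_n.
\]
\end{enumerate}
\end{lemma}
\noindent\textbf{Proof.} (i) Fix $1<\alpha'<\alpha$. For given $i\ne i'$, the variables $|\epsilon_s|\epsilon_{s+i}\epsilon_{s+i'}$ have mean zero and a common finite moment of order $\alpha'$. Each shares an innovation with at most six others, so they split into seven families of independent variables. For independent centered variables, $\E|\sum Y_s|^{\alpha'}\le2\sum\E|Y_s|^{\alpha'}$ (von Bahr and Esseen, 1965). With Doob's inequality this gives $\E M_4\le Cp^2n^{1/\alpha'}a_n^{-3}$. In the same way $\E M_1\le Cpn^{1/\alpha'}a_n^{-2}$. The latter bound also holds for $\E M_2$, since the $\ell^2$ norm is at most the $\ell^{\alpha'}$ norm. Now take $\alpha'$ close to $\alpha$.

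By Karamata's theorem, $n\E[\xi_1^2;|\xi_1|\le M]=O(1)$ for fixed $M$. Hence $\E[M_3;\|\xi\|_\infty\le M]=O(p/a_n)$, which suffices by \eqref{basic}.

(ii) The sum of $|\xi_s|$ over $3p$ consecutive indices has mean $O(p/a_n)=o(1)$. End effects are therefore negligible, and
\[
n^{-1}\sum_{t\le n}\max_{l\le3p}|S_t-S_{t-l}|=o_P(1).
\]
In the first coordinate, replacing $S_{t-1}$ by $S_{t-l}$ changes the sum by at most $M_1$, and then $2\xi_sS_s=S_s^2-S_{s-1}^2+\xi_s^2$ gives the claim. In coordinate $i+1$, summation by parts gives
\[
S_{n-l}G_{n-1,i+1}-S_{t_0-l}G_{t_0,i+1}-n^{-1}\sum_{t_0<t<n}S_{t-l}G_{t,i},
\]
and the claim follows from the preceding display.

(iii) Write $\psi'(\epsilon_t)=\gamma+(\psi'(\epsilon_t)-\gamma)$ and apply \eqref{az2} to the martingale parts. The first two bounds follow from \eqref{basic} and (ii). The last sum is at most $\gamma M_1+(\log n)(M_2+2kn^{-2})$ for all $l$, with probability tending to one. \qed

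\bigskip
For $b\in\mathbb R^{2k}$, $v\in\mathbb R^d$ and $1\le l\le2k$, put $h_t(b)=\sum_{l'=1}^{2k}b_{l'}\xi_{t-l'}$ and
\begin{align*}
g_l(b,v)&=\sum_t\xi_{t-l}\psi(\epsilon_t-h_t(b)-w_t^Tv),&
f_l(y)&=\sum_t\xi_{t-l}\psi(\epsilon_t-y\xi_{t-l}),\\
g_0(b,v)&=\sum_tw_t\psi(\epsilon_t-h_t(b)-w_t^Tv).
\end{align*}
Thus $g_l$ is the score for lag $l$ when all regressors are present, and $f_l$ is the score when lag $l$ is fitted alone. The effect of the lags on $g_0$ is described by
\begin{align*}
T(b)&=\sum_t\mathbf G_{t-1}[\psi(\epsilon_t-h_t(b))-\psi(\epsilon_t)],\\
T_l(y)&=\sum_t\mathbf G_{t-1}[\psi(\epsilon_t-y\xi_{t-l})-\psi(\epsilon_t)].
\end{align*}
In the next two lemmas $R=n^\nu$ with $0<\nu<\eta/4$, and $C_0\ge1$ is fixed.

\begin{lemma}\label{L2}
Uniformly over $\|b\|_\infty\le C_0R$, $|v|\le a_n/\sqrt n$ and $1\le l\le2k$,
\begin{gather}
g_l(b,v)-f_l(b_l)\prec R^2n^{-\eta},\label{sep}\\
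\|h(b)\|_2^2+|T(b)|\prec R^2p,\label{hT}\\
g_0(b,v)=Z_n+n^{-1/2}T(b)-(\gamma\Omega_n+o_P(1))v.\label{g0}
\end{gather}
\end{lemma}
\noindent\textbf{Proof.} Fix $l$ and put $y_t=h_t(b)-b_l\xi_{t-l}+w_t^Tv$. Since $\psi'$ is Lipschitz,
\[
|g_l(b,v)-f_l(b_l)|\le\Big|\sum_t\xi_{t-l}\psi'(\epsilon_t)y_t\Big|+CR\sum_t\xi_{t-l}^2|y_t|+C\sum_t|\xi_{t-l}|y_t^2.
\]
The first term is $O_\prec(Rp/a_n+a_n/n)$ by Lemma \ref{L1}(iii). Expanding the square of $h_t(b)-b_l\xi_{t-l}$ gives
\[
\sum_t|\xi_{t-l}|y_t^2\le CR^2(M_3+M_4)+2\|\xi\|_1\max_t|w_t|^2|v|^2\prec R^2n^{-2\eta}.
\]
By the Cauchy--Schwarz inequality and $\sum|\xi_s|^3=O_P(1)$, the middle term is $O_\prec(R^2n^{-\eta})$. This proves \eqref{sep}.

Next, $\|h(b)\|_2^2\le2k\|b\|_\infty^2(\|\xi\|_2^2+M_1)$ and
\begin{align}\label{Texp}
T(b)=-\sum_lb_lV_l+\sum_t\mathbf G_{t-1}Q(\epsilon_t,h_t(b)),
\end{align}
which give \eqref{hT}. Finally, $g_0(b,0)=Z_n+n^{-1/2}T(b)$. The derivative of $-g_0$ in $v$ differs from $\sum_tw_tw_t^T\psi'(\epsilon_t)$ by at most
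\[
C\sum_t|w_t|^2(|h_t(b)|+|w_t^Tv|)\prec Rp/a_n+a_n/n.
\]
By \eqref{az}, $\sum_tw_tw_t^T\psi'(\epsilon_t)=\gamma\Omega_n+o_P(1)$, and \eqref{g0} follows. \qed

\begin{lemma}\label{L3}
\begin{enumerate}[(i)]
\item There are constants $\lambda_R=R^{\alpha-2}n^{o(1)}$ such that, with probability tending to one, $f_l'(y)\le-\lambda_R$ for all $l\le2k$ and $|y|\le C_0R$, and every $f_l$ has a unique root $\tilde u_l$. Moreover $\max_l|\tilde u_l|\prec1$.
\item With $\tilde\zeta_j=T_j(\tilde u_j)$, we have $\sum_{j\le k}(\tilde u_j^4+|\tilde\zeta_j|^2)=O_P(k)$.
\end{enumerate}
\end{lemma}
\noindent\textbf{Proof.} For every $l\le2k$, the range of $t-l$ contains $\mathcal I_0=(p,n-2p]$.

(i) Put $z_s=\xi_s^2I(|\xi_s|\le c/R)$. For $c$ small enough and $|y|\le C_0R$,
\[
-f_l'(y)\ge\frac\gamma2\sum_tz_{t-l}+\sum_tz_{t-l}(\psi'(\epsilon_t)-\gamma).
\]
By Karamata's theorem, $\sum_{s\in\mathcal I_0}z_s$ has mean $\mu_R=R^{\alpha-2}n^{o(1)}$. Its variance is at most $c^2R^{-2}\mu_R=o(\mu_R^2)$, so it exceeds $\mu_R/2$ with probability tending to one. By \eqref{az2}, the martingale is at most $(\log n)(c^2R^{-2}\sum_tz_{t-l}+n^{-4})^{1/2}$ in absolute value. This is $o_P(\sum_tz_{t-l})$ uniformly in $l$, because $R^2\mu_R$ grows like a power of $n$. We may thus take $\lambda_R=\gamma\mu_R/8$.

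Since $\alpha>1$, $R\lambda_R$ also grows like a power of $n$, whereas $\max_l|f_l(0)|\prec1$. Each nonincreasing function $f_l$ therefore has a unique root, which lies in $(-R,R)$. The exponent $\nu$ is arbitrarily small.

(ii) Fix $1<\alpha'<\alpha$ and let $\mathcal N(x)=\#\{s\in\mathcal I_0:|\xi_s|>2/x\}$. By Potter's bounds, this binomial variable has mean at least $2cx^{\alpha'}$ for $1\le x\le n^{\eta/2}$ and large $n$. By Chebyshev's inequality, the events
\[
\mathcal E_M=\{\|\xi\|_2^2\le M,\ \mathcal N(x)\ge cx^{\alpha'}\text{ for all dyadic }x\in[M,n^{\eta/2}]\}
\]
satisfy $\lim_{M\to\infty}\liminf_nP(\mathcal E_M)=1$.

The function $\bar\psi(y)=\E\psi(\epsilon_1-y)$ is nonincreasing, vanishes at zero, and has slope at most $-\gamma/2$ near zero. Hence
\begin{align}\label{drift}
y\bar\psi(y)\le-c|y|\min(1,|y|).
\end{align}
On $\mathcal E_M$, the compensator $\sum_t\xi_{t-j}\bar\psi(x\xi_{t-j})$ of $f_j(x)$ is thus at most $-c\mathcal N(x)/x\le-cx^{\alpha'-1}$. The opposite inequality, with the sign changed, holds at $-x$. By \eqref{az},
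\begin{align}\label{utail}
P(|\tilde u_j|\ge x,\ \mathcal E_M)\le4\exp(-cx^{2\alpha'-2}/M)
\end{align}
for dyadic $x\in[M,n^{\eta/2}]$. Together with (i), this gives $\sum_{j\le k}\tilde u_j^4=O_P(k)$. Lemma \ref{L1}(ii) and \eqref{az} likewise give $\sum_{j\le k}|V_j|^4=O_P(k)$. It remains to use
\begin{align}\label{Tbound}
|T_j(y)|\le|y||V_j|+Cy^2\|\xi\|_2^2\max_t|\mathbf G_t|,
\end{align}
which follows from \eqref{Q} and \eqref{Texp}. \qed

\bigskip
The next proof separates the large innovations from the rest, as in Resnick and Greenwood (1979) and Davis et al.\ (1992).

\begin{lemma}\label{L4}
\begin{enumerate}[(i)]
\item For fixed $m$ and distinct lags $j_1,\dots,j_m\in[1,k]$, which may depend on $n$,
\[
\big(\Omega_n,Z_n,(\tilde u_{j_a},\tilde\zeta_{j_a})_{a\le m}\big)\overset d\to\big(\Omega,\sigma\Omega^{1/2}Z,(u_a,\zeta_a)_{a\le m}\big).
\]
\item Almost surely $\E(|\zeta_1|^2\mid\mathcal S)<\infty$. With
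\[
H_n=k^{-1}\sum_{j\le k}\tilde\zeta_j,\qquad H=\E(\zeta_1\mid\mathcal S),
\]
we have $(\Omega_n,Z_n,H_n)\overset d\to(\Omega,\sigma\Omega^{1/2}Z,H)$.
\end{enumerate}
\end{lemma}
\noindent\textbf{Proof.} (i) By Lemma \ref{L1}(ii), uniformly for bounded $y$,
\begin{align}\label{Tj}
T_j(y)=-\gamma y\mathbf D_n+\sum_t\mathbf G_{t-1}\chi(\epsilon_t,y\xi_{t-j})+o_P(1).
\end{align}
For $\delta>0$ let $\xi_s^\delta=\xi_sI(|\xi_s|>\delta)$ and $S_t^\delta=\sum_{s\le t}(\xi_s^\delta-\E\xi_s^\delta)$. Define truncated versions of $\mathbf G_t,\Omega_n,Z_n,\mathbf D_n,f_j$ and the right side of \eqref{Tj} by substituting $\xi^\delta$ for $\xi$ and $S^\delta$ for $S$. The arguments $\epsilon_t$ are left unchanged. Karamata's theorem and Doob's inequality give
\[
\limsup_n\E\Big[\|\xi-\xi^\delta\|_2^2+\max_{t\le n}(S_t-S_t^\delta)^2\Big]\le C\delta^{2-\alpha}.
\]
Separate from these quantities the martingales
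\[
Z_n,\qquad\sum_t\xi_{t-j}\psi(\epsilon_t),\qquad\sum_t\mathbf G_{t-1}\xi_{t-j}(\psi'(\epsilon_t)-\gamma).
\]
Truncation changes their weights by $O_P(\delta^{1-\alpha/2})$ in $\ell^2$, so \eqref{az} controls the change in the sums. By \eqref{Q} and the Lipschitz property of $\psi$, the other parts change by $O_P(\delta^{1-\alpha/2})$, uniformly for bounded $y$. The truncation errors therefore vanish in probability as $n\to\infty$ and then $\delta\to0$. The same bounds apply to the limiting objects.

Now fix $\delta$, and let $t_1,t_2,\dots$ be the times with $|\xi_{t_i}|>\delta$. The points $(t_i/n,\xi_{t_i})$ converge in law to the finitely many $(U_i,J_i)$ with $|J_i|>\delta$. Since $p=o(n)$, with probability tending to one the $t_i$ are more than $3p$ away from each other and from the ends of the sample. Then $\mathbf G^\delta_{t_i+j_a-1}-\mathbf G^\delta_{t_i}\to0$, and the times $t_i+j_a$ are distinct from one another and from the $t_i$.

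Condition on these large innovations and their times. The other innovations are i.i.d., with a law within total variation distance $O(1/n)$ of that of $\epsilon_1$. The truncated $f_{j_a}$ and $T_{j_a}$ involve them only through the finitely many $\epsilon_{t_i+j_a}$, which converge to the marks $\epsilon_{ia}$. Deleting the times $t_i$ and $t_i+j_a$ changes the truncated $Z_n$ by $O(n^{-1/2})$. The remaining sum is independent of these marks and has mean $O(n^{-1/2})$. By Lindeberg's theorem it is asymptotically normal with covariance $\sigma^2\Omega_n^\delta$.

The truncated quantities thus converge jointly. By Theorem 3.2 of Billingsley (1999), so do the original ones, with locally uniform convergence in $y$. The limit of $f_{j_a}$ is the strictly decreasing function in \eqref{lim}. Hence the roots converge, together with the values of $T_{j_a}$ at the roots.

(ii) Part (i) holds for every sequence of lags, so it holds for $m$ lags drawn uniformly without replacement and independently of the data. By Lemma \ref{L3}(ii), the average of $|\tilde\zeta_{j_a}|^2$ over this sample is $O_P(1)$, and the average of $\tilde\zeta_{j_a}$ is $H_n+O_P(m^{-1/2})$, with bounds uniform in $m$. The first fact shows that $m^{-1}\sum_{a\le m}|\zeta_a|^2$ is tight in $m$. The conditional strong law then gives $\E(|\zeta_1|^2\mid\mathcal S)<\infty$ and $m^{-1}\sum_{a\le m}\zeta_a\to H$ a.s. The second fact completes the proof, on letting $n\to\infty$ and then $m\to\infty$. \qed

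\bigskip
We now return to \eqref{obj}. A candidate polynomial has a unique Dickey--Fuller form
\begin{align}\label{DF}
1-\sum_{j\le p}\beta_jz^j=(1-z)^d\varpi(z)-\sum_{i=1}^d\theta_iz(1-z)^{d-i},
\end{align}
where $\varpi(0)=1$ and $\varpi$ has degree at most $k$. The regressor for $\theta$ is $x_t=((1-B)^{d-i}X_{t-1})_{i=1}^d$. Let $[\,\cdot\,]_j$ denote truncation of a power series after degree $j$. We use the coordinates $(u,v)\in\mathbb R^k\times\mathbb R^d$ given by
\begin{align}\label{coord}
\varpi=[\pi]_k-a_n^{-1}\sum_{j\le k}u_jz^j[\pi]_{k-j},\qquad v=\Lambda_n\theta,
\end{align}
where $\Lambda_n=\pi(1)^{-1}a_n\,\mathrm{diag}(n^{1/2},n^{3/2},\dots,n^{d-1/2})$. This is an affine bijection. From here to the end of the proof of Theorem \ref{T1}, $u_j$ denotes a coordinate, except in part (iii) of its statement. Hats indicate values at an M-estimate.

\begin{theorem}\label{T1}
Under A1--A4, with probability tending to one an M-estimate exists, and any choice of it has the following properties.
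\begin{enumerate}[(i)]
\item For every $\nu>0$,
\[
\max_{j\le p}|\hat\phi_j-\phi_j|=o_P(n^\nu/a_n),\qquad\sum_{j\le p}(\hat\phi_j-\phi_j)^2=O_P(p/a_n^2).
\]
\item With $\tilde u_j/a_n$ the M-estimate of the slope in the regression of $\epsilon_t$ on $\epsilon_{t-j}$ alone,
\[
\max_{j\le p/2}\Big|a_n(\hat\phi_j-\phi_j)-\Big(\tilde u_j-\sum_{i=1}^{j-1}\phi_i\tilde u_{j-i}\Big)\Big|=o_P(n^{-\eta/2}).
\]
\item Jointly for finitely many fixed $j$,
\[
a_n(\hat\phi_j-\phi_j)\overset d\to u_j-\sum_{i=1}^{j-1}\phi_iu_{j-i},
\]
where $u_1,u_2,\dots$ are the conditionally i.i.d.\ roots of \eqref{lim}.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} \emph{The scores in the new coordinates.} The residual for \eqref{DF} is $\varpi(B)\omega(B)\epsilon_t-x_t^T\theta$, with $\epsilon_s=0$ for $s\le0$, and
\[
a_n(1-\varpi\omega)=a_n\omega(\pi-[\pi]_k)+\sum_{j\le k}u_j\big\{z^j-z^j\omega(\pi-[\pi]_{k-j})\big\}.
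\]
The first series has coefficients of $\ell^1$ norm at most $Ca_nk^{-r}$. Let $A_{lj}$, $1\le l\le2k$, be the coefficient of $z^l$ in the braces. Then
\begin{align}\label{A}
A_{lj}=I(l=j)\ \text{ for }l\le k,\qquad\sum_{l>k}|A_{lj}|\le C(k-j+1)^{-r}.
\end{align}
As $r>1$, we have $\|Au\|_\infty\le C_0\|u\|_\infty$. The coefficients in the braces beyond degree $2k$ have $\ell^1$ norm at most $Ck^{-r}$, since each product contributing to them contains a coefficient of $\omega$ or $\pi$ with index above $k/2$.

Put $\bar w_t=\Lambda_n^{-1}x_t$. We can write $\pi(1)\omega(z)=1+(1-z)\tilde\omega(z)$ with $\sum|\tilde\omega_j|<\infty$. The first coordinate of $\bar w_t-w_t$ is $n^{-1/2}\tilde\omega(B)\xi_{t-1}$, and the others are uniformly $O_P(n^{-3/2})$. Thus
\begin{align}\label{wbar}
\|\bar w-w\|_2=O_P(n^{-1/2}),\qquad\|\bar w-w\|_1=o_P(1).
\end{align}
Let $R=n^\nu$ with $\nu<\eta/4$ small, and suppose $\|u\|_\infty\le R$ and $|v|\le a_n/\sqrt n$. With $b=Au$, these bounds show that the residual equals
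\begin{align}\label{res}
\epsilon_t-h_t(b)-w_t^Tv-\iota_t,\qquad\text{where }\|\iota\|_2\prec Rn^{-2\eta}.
\end{align}
Let $-\Psi_j$ and $-\Psi_0$ be the derivatives of \eqref{obj} in $u_j$ and $v$. Dropping $\iota_t$ changes them by $O_P(1)\|\iota\|_2$. The lags beyond $2k$ in the $j$th regressor contribute at most $Ck^{-r}\|\xi\|_1\prec n^{-2\eta}$. By \eqref{sep} and \eqref{wbar}, uniformly,
\begin{align}\label{Psi}
\Psi_j=\sum_lA_{lj}f_l(b_l)+O_\prec(R^2n^{-\eta}),\qquad\Psi_0=g_0(b,v)+o_P(1).
\end{align}
Each $f_l$ has Lipschitz constant at most $C\|\xi\|_2^2$, so $f_l(b_l)\prec R$.

\emph{Localization.} The last few columns of $A$ do not decouple, and we treat them as one block. By A3 we can choose $\beta$ with
\[
\frac{2-\alpha}{r-1}<\beta<2(\alpha-1).
\]
Let $K=\lceil R^\beta\rceil$, which is less than $k$ for small $\nu$. Write $u=u'+u''$, where $u'$ is supported on the first $k-K$ coordinates and $u''$ on the last $K$. Consider
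\[
\mathcal C=\{(u,v):\ \|u'\|_\infty\le R,\ \|u''\|_2\le R,\ |v|\le a_n/\sqrt n\}.
\]
There are three kinds of boundary points. If $j\le k-K$ and $|u_j|=R$, then \eqref{A}, \eqref{Psi} and Lemma \ref{L3} give
\[
u_j\Psi_j\le-\lambda_RR^2+O_\prec(R+R^2K^{-r}).
\]
If $\|u''\|_2=R$, put $b'=Au'$ and $b''=Au''$. Then $\|b''\|_2\ge R$, $\|b''\|_\infty\le C_0R$ and $\|b''\|_1\le CK^{1/2}R$. Also $b'_lb''_l=0$ for $l\le k$, and $\sum_{l>k}|b'_l|\le CRK^{1-r}$. Hence
\begin{align*}
\sum_ju''_j\Psi_j&=\sum_lb''_lf_l(b''_l)+O_\prec(K^{1/2}R+R^2K^{1-r})\\
&\le-\lambda_RR^2+O_\prec(K^{1/2}R+R^2K^{1-r}).
\end{align*}
In both cases $\lambda_RR^2=R^\alpha n^{o(1)}$ dominates, by the choice of $\beta$. If $|v|=a_n/\sqrt n$, then $|v|\ge n^\eta$, and \eqref{hT} and \eqref{g0} give
\[
v^T\Psi_0=-v^T(\gamma\Omega_n+o_P(1))v+|v|^2O_\prec(n^{-\eta}+R^2p/a_n).
\]
With probability tending to one, all these expressions are negative on the respective parts of the boundary. At any boundary point, shrinking a block that is at its bound therefore strictly decreases \eqref{obj}. The minimum over $\mathcal C$ is attained only in the interior. By convexity it is the global minimum, and every global minimizer lies in $\mathcal C$.

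\emph{Conclusion.} Since $\nu$ is arbitrarily small, $\|\hat u\|_\infty\prec1$, and the powers of $R$ can be dropped from bounds evaluated at the estimate. The equations $\Psi_j=0$ give $f_j(\hat u_j)\prec n^{-\eta}+(k-j+1)^{-r}$. By Lemma \ref{L3}(i),
\begin{align}\label{close}
\hat u_j-\tilde u_j\prec n^{-\eta}+(k-j+1)^{-r}\quad\text{uniformly in }j\le k.
\end{align}
With Lemma \ref{L3}(ii), this yields $\|\hat u\|_2^2=O_P(k)$. Also $a_n|\hat\theta|\le C|\hat v|/\sqrt n=O_P(a_n/n)$. Part (i) now follows from \eqref{DF}, \eqref{coord} and $a_nk^{-r}\to0$. For $j\le k$, comparing coefficients of $z^j$ gives
\[
a_n(\hat\phi_j-\phi_j)=\hat u_j-\sum_{i=1}^{j-1}\phi_i\hat u_{j-i}+O(a_n|\hat\theta|).
\]
Thus (ii) follows from \eqref{close}, and (iii) follows from Lemma \ref{L4}. \qed

\bigskip
The uniform rate in Theorem \ref{T1} depends both on the bounded score and on the tail index, as white noise already shows.

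\begin{proposition}\label{P1}
Let $X_t=\epsilon_t$.
\begin{enumerate}[(i)]
\item Under A1, with $\log p/\log n\to\kappa\in(0,1/\alpha)$, the LS estimates satisfy
\[
P\Big(\max_{j\le p}|\hat\phi_j^{LS}|\ge n^{-\nu}(p/n)^{1/\alpha}\Big)\to1\quad\text{for every }\nu>0.
\]
\item Suppose that \eqref{tail} holds with $0<\alpha<1$, that A2 holds, and that $p\to\infty$ with $p=o(n)$. Then the M-estimates satisfy
\[
\liminf_nP\Big(\max_{j\le p}|\hat\phi_j|\ge a_p/(4a_n)\Big)>0.
\]
\end{enumerate}
\end{proposition}
\noindent\textbf{Proof.} (i) The normal equations give, for every $j\le p$,
\[
\Big|\sum_t\xi_{t-j}\xi_t\Big|\le(\|\xi\|_2^2+M_1)\max_l|\hat\phi_l^{LS}|.
\]
For $p<s\le n-p$ and $1\le j\le p$, call $(s,j)$ large if $|\epsilon_s|>\delta a_n$ and $|\epsilon_{s+j}|>\delta a_p$. Considering the first $s>p$ with $|\epsilon_s|>\delta a_n$ shows that a large pair exists with probability tending to one as $n\to\infty$ and then $\delta\to0$. For fixed $\delta$ the expected number of large pairs is bounded.

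Given that $(s,j)$ is large, the terms $\epsilon_{s-j}\epsilon_s$ and $\epsilon_{s+j}\epsilon_{s+2j}$ are $O_P(a_n)$. The terms of $\sum_t\epsilon_{t-j}\epsilon_t$ that involve neither $\epsilon_s$ nor $\epsilon_{s+j}$ have sum $O_P(n^{1/\alpha'})$, as in Lemma \ref{L1}. For $\alpha'$ close to $\alpha$, both bounds are $o_P(a_na_p)$ uniformly in $(s,j)$. By a union bound, with probability tending to one every large pair has $|\sum_t\epsilon_{t-j}\epsilon_t|\ge\delta^2a_na_p/2$. This proves (i).

(ii) Choose $M$ and $c\in(0,1)$ with $|\psi(y)|\ge c\sup|\psi|$ for $|y|>M$. For $p<s\le n-p$ consider the disjoint events
\[
a_n<|\epsilon_s|\le2a_n,\qquad\sum_{i\le n,\,i\ne s}|\epsilon_i|<ca_n,\qquad\max_{j\le p}|\epsilon_{s+j}|>a_p.
\]
The $p$ terms following $s$ sum to $o_P(a_n)$. The other terms of the sum, divided by $a_n$, converge to a positive stable law, which charges $(0,c/2)$. Each event therefore has probability at least a constant times $1/n$.

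On such an event, the score equation for lag $j$ forces the residual $e_{s+j}$ to satisfy $|\psi(e_{s+j})|<c\sup|\psi|$. So $|e_{s+j}|\le M$ for all $j\le p$. Taking $j$ with $|\epsilon_{s+j}|>a_p$ gives $a_p-M\le3a_n\max_l|\hat\phi_l|$. \qed

\bigskip
We turn to the unit root coefficients. Let $e_t=X_t-\sum_{j\le p}\hat\phi_jX_{t-j}$, and let $\hat\gamma$ and $\hat\sigma^2$ be the averages of $\psi'(e_t)$ and $\psi^2(e_t)$. The Wald statistic for the hypothesis of $d$ roots at one is $\mathcal W(\hat\theta)$, where
\[
\mathcal W(\theta)=\hat\gamma^2\hat\sigma^{-2}\,\theta^T\Big(\sum_tx_tx_t^T\Big)\theta.
\]

\begin{theorem}\label{T2}
Assume A1--A4 and $d\ge1$, and let $H=\E(\zeta_1\mid\mathcal S)$.
\begin{enumerate}[(i)]
\item If $p/\sqrt n\to\tau\in[0,\infty)$, then
\[
\Lambda_n\hat\theta\overset d\to(\gamma\Omega)^{-1}(\sigma\Omega^{1/2}Z+\tau H),\qquad
\mathcal W(\hat\theta)\overset d\to|Z+\tau\sigma^{-1}\Omega^{-1/2}H|^2.
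\]
If $p/\sqrt n\to\infty$, then $(\sqrt n/p)\Lambda_n\hat\theta\overset d\to(\gamma\Omega)^{-1}H$.
\item If $\epsilon_1$ is symmetric and $\psi$ is odd, then $H=0$ a.s.
\item If
\begin{align}\label{skew}
0<q<1\qquad\text{and}\qquad\E\,\psi\Big(\frac{\epsilon_1+\epsilon_2}2\Big)\ne0,
\end{align}
then $P(H\ne0)>0$, and $\mathcal W(\hat\theta)\overset d\to\chi^2_d$ if and only if $p=o(\sqrt n)$.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} (i) Put $\hat b=A\hat u$, so that $\|\hat b\|_\infty\prec1$. The equation $\Psi_0=0$ and \eqref{g0} give
\begin{align}\label{vhat}
\hat v=(\gamma\Omega_n+o_P(1))^{-1}\big(Z_n+n^{-1/2}T(\hat b)+o_P(1)\big).
\end{align}
By \eqref{hT} and \eqref{res},
\begin{align}\label{resid}
|\hat v|\prec1+p/\sqrt n,\qquad\sum_t(e_t-\epsilon_t)^2\prec p.
\end{align}
In particular $\hat\gamma$ and $\hat\sigma$ are consistent. In view of Lemma \ref{L4} and \eqref{wbar}, it suffices to show that
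\begin{align}\label{add}
T(\hat b)=kH_n+o_P(p).
\end{align}
By \eqref{Texp},
\begin{align}\label{add2}
T(\hat b)-\sum_lT_l(\hat b_l)=\sum_t\mathbf G_{t-1}\Big[Q(\epsilon_t,h_t(\hat b))-\sum_lQ(\epsilon_t,\hat b_l\xi_{t-l})\Big].
\end{align}
Take $\delta=n^{-\nu}$ with $\nu$ small. Write $\xi=\xi^\delta+\xi^\circ$, and correspondingly $h(\hat b)=h^\delta+h^\circ$. The probability that two nonzero values of $\xi^\delta$ occur within distance $2k$ is at most $pn^{-1+2\alpha\nu+o(1)}\to0$. Outside this event, $Q(\epsilon_t,h_t^\delta)=\sum_lQ(\epsilon_t,\hat b_l\xi_{t-l}^\delta)$ for all $t$. By \eqref{Q}, the size of \eqref{add2} is then at most
\[
O_P(1)\Big\{\|h^\circ\|_2\big(\|h(\hat b)\|_2+\|h^\circ\|_2\big)+\|\hat b\|_2^2\|\xi^\circ\|_2^2\Big\}.
\]
We have $\|\xi^\circ\|_2^2\prec\delta^{2-\alpha}$. The version of $M_1$ formed from $\xi^\circ$ is at most $M_1+2M_3/\delta$. Hence $\|h^\circ\|_2^2\prec p(\delta^{2-\alpha}+\delta^{-1}n^{-2\eta})$, and \eqref{add2} is $o_P(p)$.

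By \eqref{Q} and Lemma \ref{L1}(iii), $|T_l(y)-T_l(y')|\le O_\prec(1)(1+|y|+|y'|)|y-y'|$ uniformly in $l$. By \eqref{A} and \eqref{close},
\[
\sum_{l\le k}|\hat b_l-\tilde u_l|+\sum_{l>k}|\hat b_l|\prec pn^{-\eta}+1.
\]
So $\sum_lT_l(\hat b_l)=kH_n+o_P(p)$, which proves \eqref{add}.

(ii) Changing the signs of all marks $\epsilon_{i1}$ changes the signs of $u_1$ and $\zeta_1$, and preserves their conditional law.

(iii) Put $m_i=\E[\psi(\epsilon_{i1}-u_1J_i)\mid\mathcal S]$, which depends only on $(J_1,J_2,\dots)$. We first show that $H=0$ a.s.\ implies
\begin{align}\label{prop}
J_2m_1=J_1m_2\quad\text{a.s.}
\end{align}
Write $S(t)=S^0(t)+J_1I(U_1\le t)+J_2I(U_2\le t)$. None of $S^0$, $D_1$ and $u_1$ depends on $(U_1,U_2)$. Let $U_1',U_2'$ be new independent uniform variables. Evaluate the first coordinate of $\zeta_1$ at
\[
(U_1,U_2),\quad(U_1',U_2),\quad(U_1,U_2'),\quad(U_1',U_2'),
\]
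and add the four values with signs $+,-,-,+$. All terms that depend on at most one of the two times cancel. What remains is
\[
\Delta\,\big[J_2\chi(\epsilon_{11},u_1J_1)-J_1\chi(\epsilon_{21},u_1J_2)\big],
\]
where $\Delta=I(U_2\le U_1)-I(U_2\le U_1')-I(U_2'\le U_1)+I(U_2'\le U_1')$. Integrating over the marks gives $\Delta(J_2m_1-J_1m_2)$. If $H=0$ a.s., this vanishes a.s. Since $\Delta$ is independent of the $J_i$ and $P(\Delta\ne0)>0$, we obtain \eqref{prop}.

For large $M$, the event
\[
M\le-J_2\le J_1\le M+1,\qquad\sum_{i\ge3}J_i^2\le M
\]
has positive probability, because $0<q<1$. Take any configurations $(J_i)$ in these events and let $M\to\infty$. Locally uniformly in $y$, in probability,
\[
M^{-1}\sum_iJ_i\psi(\epsilon_{i1}-yJ_i/M)\to\psi(\epsilon_{11}-y)-\psi(\epsilon_{21}+y).
\]
Indeed, the terms with $i\ge3$ contribute at most $M^{-1}|\sum_{i\ge3}J_i\psi(\epsilon_{i1})|+C|y|/M$. The limit is positive for very negative $y$ and negative for very positive $y$. Hence $Mu_1$ is tight, and $\psi(\epsilon_{11}-Mu_1)-\psi(\epsilon_{21}+Mu_1)\to0$ in probability. By monotonicity, $\psi((\epsilon_{11}+\epsilon_{21})/2)$ lies between these two values. It follows that
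\[
M^{-1}(J_2m_1-J_1m_2)\to-2\,\E\psi((\epsilon_1+\epsilon_2)/2)\ne0,
\]
uniformly over the configurations. Thus \eqref{prop} fails and $P(H\ne0)>0$.

If $p=o(\sqrt n)$, part (i) gives the $\chi_d^2$ limit. Otherwise $p/\sqrt n\to\tau\in(0,\infty]$ along a subsequence. For finite $\tau$, the limit is a mixture of noncentral $\chi^2_d$ laws with noncentrality not a.s.\ zero, and so is strictly stochastically larger than $\chi^2_d$. For $\tau=\infty$, the statistic is not tight. \qed

\bigskip
For $d=2$, $\pi=1$ and $\tau=0$, the limit of $\Lambda_n\hat\theta$ is the one in Sohrabi and Zarepour (2016).

Condition \eqref{skew} is compatible with the two centering conditions in A1 and A2. Take $\psi$ smooth, odd and nondecreasing, equal to one on $[1,\infty)$, with $\psi'(0)>0$. Let $Y$ be Pareto on $[1,\infty)$ with index $\alpha$. Let $\epsilon_1$ equal each of $-1$ and $3$ with probability $(1-3\delta)/2$, and each of $0$, $Y$ and $-MY$ with probability $\delta$. Choose $M\ge1$ to make the mean zero. Then A1 and A2 hold with $0<q<1$, and the expectation in \eqref{skew} tends to $1/2$ as $\delta\to0$.

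\section{Bootstrap Procedure}
Theorem \ref{T2} shows that shortening the series changes the bias. Suppose that \eqref{skew} holds, $m=[n/\log n]$ and $p\sim\sqrt m$. The observed Wald statistic is then asymptotically $\chi^2_d$. The statistic computed with $p$ lags from a series of length $m$ has a different limit, even if that series is simulated from the true model. We therefore keep the observed large innovations, and resample only the scalar problem identified in Theorem \ref{T1}. In this section, sums over $t$ that contain $e_t^*$ run over $2p<t\le n$.

\begin{enumerate}[(i)]
\item Fit the autoregression once and compute the residuals $e_{p+1},\dots,e_n$. Solve $\sum_t\psi(e_t-\hat\mu)=0$, and let $\hat F_n$ be the empirical distribution of the $e_t-\hat\mu$.
\item Draw $e^*_{2p+1},\dots,e_n^*$ independently from $\hat F_n$, and let $b^*$ solve the scalar equation
\[
\sum_te_{t-p}\,\psi(e_t^*-b^*e_{t-p})=0.
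\]
If the roots form an interval, take its midpoint.
\item For inference on $\phi_j$, take independent replicates $b_1^*,\dots,b_j^*$ and form
\[
Y_j^*=b_j^*-\sum_{i=1}^{j-1}\hat\phi_ib_{j-i}^*.
\]
\item For inference on the unit roots, form
\[
\hat\theta^c=\hat\theta-p\Big(\hat\gamma\sum_{t=p+1}^nx_tx_t^T\Big)^{-1}\E^*\sum_tx_t\psi(e_t^*-b^*e_{t-p}).
\]
\end{enumerate}
Here $P^*$ and $\E^*$ are conditional on the data. Centering at $\hat\mu$ makes $\E^*\psi(e_t^*)$ exactly zero, which centering at the mean of the residuals would not do. Steps (i)--(iii) do not use $d$.

Put $\hat\xi_s=e_s/a_n$, $u^*=a_nb^*$, and
\[
T^*(y)=\sqrt n\sum_t\bar w_t[\psi(e_t^*-y\hat\xi_{t-p})-\psi(e_t^*)],\qquad\zeta^*=T^*(u^*).
\]
The next lemma says that bootstrap replicates behave like additional lags.

\begin{lemma}\label{L5}
Under A1--A4 the following hold.
\begin{enumerate}[(i)]
\item Lemma \ref{L4}(i) remains true, under the joint law of data and resamples, when $m'$ independent replicates of $(u^*,\zeta^*)$ are appended on the left and $(u_a,\zeta_a)_{m<a\le m+m'}$ on the right.
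\item $\E^*\zeta^*-H_n\to0$ in probability.
\end{enumerate}
\end{lemma}
\noindent\textbf{Proof.} (i) By \eqref{resid} and \eqref{drift}, in probability $\hat\mu\to0$, $\hat F_n$ converges weakly to the law of $\epsilon_1$, and $\gamma^*=\E^*\psi'(e_t^*)\to\gamma$. Over the indices $p<s\le n$,
\begin{align}\label{xihat}
\|\hat\xi-\xi\|_2\prec\sqrt p/a_n\le n^{-\eta}.
\end{align}
We need two further estimates. The first is
\begin{align}\label{b1}
\sqrt n\sum_{2p<t\le n}|\bar w_t-w_t||\hat\xi_{t-p}|=o_P(1).
\end{align}
By \eqref{wbar} and \eqref{xihat}, we may replace $\hat\xi$ by $\xi$ here. The first coordinate then contributes at most
\[
\sum_i|\tilde\omega_i|\sum_t|\xi_{t-1-i}\xi_{t-p}|\le|\tilde\omega_{p-1}|\|\xi\|_2^2+O_P(n/a_n^2)=o_P(1),
\]
and the others contribute $O_P(\|\xi\|_1/n)$. The second estimate is
\begin{align}\label{b2}
\sum_{2p<t\le n}\mathbf G_{t-1}\hat\xi_{t-p}=\mathbf D_n+o_P(1).
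\end{align}
Lemma \ref{L1}(ii) gives this with $\xi$ in place of $\hat\xi$. By \eqref{res}, the difference is at most
\[
a_n^{-1}\Big\{\sum_l|\hat b_l|\,\Big|\sum_{2p<t\le n}\mathbf G_{t-1}\xi_{t-p-l}\Big|+O_P(\sqrt n)(|\hat v|+\|\iota\|_2)\Big\}\prec\frac{p+\sqrt n}{a_n},
\]
where we used Lemma \ref{L1}(ii) again and \eqref{resid}. This is $o_P(1)$ by \eqref{eta}.

Let $\chi^*$ be $\chi$ with $\gamma^*$ in place of $\gamma$. By \eqref{b1} and \eqref{b2}, uniformly for bounded $y$,
\[
T^*(y)=-\gamma y\mathbf D_n+\sum_t\mathbf G_{t-1}\chi^*(e_t^*,y\hat\xi_{t-p})+o_P(1).
\]
Also $u^*$ is a root of $f^*(y)=\sum_t\hat\xi_{t-p}\psi(e_t^*-y\hat\xi_{t-p})$. Substitute $\xi^\delta$ for $\hat\xi$ and $S^\delta$ for $S$ in these expressions. Under $P^*$, both $\psi(e_t^*)$ and $\psi'(e_t^*)-\gamma^*$ are bounded, centered and independent over $t$. With \eqref{xihat}, the truncation bounds in the proof of Lemma \ref{L4} therefore apply.

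The truncated expressions involve the resample only through the finitely many $e^*_{t_i+p}$. Given the data, these are i.i.d.\ with law $\hat F_n$, and they are independent between replicates. They converge to new marks, independent of all the other limits. Letting $\delta\to0$ and passing to roots as in Lemma \ref{L4} proves (i).

(ii) With probability tending to one, \eqref{drift} holds for $\hat F_n$ with a fixed constant. By \eqref{xihat}, with probability tending to one at least $\mathcal N(x)$ of the $|\hat\xi_{t-p}|$ exceed $1/x$, for all $x\le n^{\eta/2}$. On the intersection of these events with $\mathcal E_M$, the proof of \eqref{utail} gives
\[
P^*(|u^*|\ge x)\le4\exp(-cx^{2\alpha'-2}/M)
\]
for dyadic $x\in[M,n^{\eta/2}]$. Since $|\zeta^*|\le C\sqrt n\|\bar w\|_1=O_P(n)$ for every resample, the event $|u^*|>n^{\eta/2}$ contributes $o_P(1)$ to $\E^*|\zeta^*|^2$.

On the complementary event, use the analogue of \eqref{Tbound},
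\[
|\zeta^*|\le|u^*||V^*|+O_P(1)u^{*2},\qquad V^*=\sqrt n\sum_t\bar w_t\hat\xi_{t-p}\psi'(e_t^*),
\]
where the $O_P(1)$ factor depends only on the data. By \eqref{b1}, \eqref{b2} and \eqref{az}, $\E^*|V^*|^4=O_P(1)$. Hence $\E^*|\zeta^*|^2=O_P(1)$.

The average of $m$ replicates of $\zeta^*$ is thus $\E^*\zeta^*+O_P(m^{-1/2})$. The average of $\tilde\zeta_j$ over $m$ random distinct lags is $H_n+O_P(m^{-1/2})$. By (i), the difference between the two averages converges in law to $m^{-1}\sum_{a\le m}(\zeta_{m+a}-\zeta_a)$. This tends to zero a.s.\ as $m\to\infty$, which proves (ii). \qed

\bigskip
The bootstrap imitates a law that is conditional on the large innovations. As in Cavaliere and Georgiev (2020), we express its validity through the limiting distribution of the bootstrap $P$-value.

\begin{theorem}\label{T3}
Assume A1--A4.
\begin{enumerate}[(i)]
\item For each fixed $j$, $P^*(Y_j^*\le\hat\phi_j-\phi_j)$ converges in distribution to the uniform law on $[0,1]$. If $y_j^*(\cdot)$ is the quantile function of $Y_j^*$ under $P^*$ and $0<a<1$, the interval
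\[
\big[\hat\phi_j-y_j^*(1-a/2),\ \hat\phi_j-y_j^*(a/2)\big]
\]
covers $\phi_j$ with probability tending to $1-a$.
\item If $d\ge1$, then
\[
\Lambda_n\hat\theta^c=(\gamma\Omega_n)^{-1}Z_n+o_P(1+p/\sqrt n).
\]
In particular, $\mathcal W(\hat\theta^c)\overset d\to\chi_d^2$ whenever $p=O(\sqrt n)$, with or without symmetry.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} (i) We first show that $u_1$ has no atoms given $\mathcal S$. A theorem of L\'evy (1931) states that an a.s.\ convergent series of independent variables has a continuous law if the product of the largest atoms of its terms is zero. For fixed $y$, the bounded variables $\psi(\epsilon_{i1}-yJ_i)$ have conditional variances tending to $\sigma^2>0$. Their largest atoms are therefore eventually bounded away from one. Thus \eqref{lim} holds at $y$ with conditional probability zero.

By Theorem \ref{T1} and Lemma \ref{L5}, $a_n(\hat\phi_j-\phi_j)$ and $m$ replicates of $a_nY_j^*$ converge jointly to $m+1$ conditionally i.i.d.\ variables with a continuous conditional law. The fraction of replicates not exceeding $\hat\phi_j-\phi_j$ is thus asymptotically uniform on $\{0,1/m,\dots,1\}$. Its mean square distance from $P^*(Y_j^*\le\hat\phi_j-\phi_j)$ is at most $1/(4m)$. Let $m\to\infty$. The same argument applies with strict inequality, and the coverage statement follows.

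(ii) Since $\E^*\psi(e_t^*)=0$,
\[
\Lambda_n\hat\theta^c=\hat v-\frac p{\sqrt n}\Big(\hat\gamma\sum_{t=p+1}^n\bar w_t\bar w_t^T\Big)^{-1}\E^*\zeta^*.
\]
The expansion follows from \eqref{wbar}, \eqref{vhat}, \eqref{add} and Lemma \ref{L5}(ii). When $p=O(\sqrt n)$, it gives $\mathcal W(\hat\theta^c)=\sigma^{-2}Z_n^T\Omega_n^{-1}Z_n+o_P(1)$, which converges in distribution to $|Z|^2$ by Lemma \ref{L4}. \qed

\end{document}
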